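# Causal direction from asymmetry in dependence: a copula-based measure for post-nonlinear models with unknown noise density

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $Y$ depends more strongly on $X$ than $X$ on $Y$, it is tempting to call $X$ the cause. We construct a copula-based directed measure $\delta$ that justifies this reading in the post-nonlinear model $T(Y)=f(X)+\varepsilon$. Here $X,Y$ are continuous, $T$ is an unknown increasing function, $f$ is any measurable function, and $\varepsilon$ is independent of $X$. If $\varepsilon$ has a density, then $\delta(X,Y)\ge\delta(Y,X)$. If the density is positive with a bounded continuous derivative, equality holds exactly when the model is reversible in a piecewise sense. Under the same condition, all other pairs are oriented correctly in the large-sample limit by the empirical checkerboard copula, and causal trees built from such pairs are recovered. For a class of noise densities containing all log-concave ones, the inequality also holds for a version of $\delta$ that is continuous and equals one exactly under functional dependence. No measure with these two properties satisfies it for all noise densities.

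**Introduction**

Directed measures of dependence assign two numbers to a pair of variables, and their difference invites a causal interpretation. Junker, Griessenberger and Trutschnig [1] made this difference estimable for arbitrary continuous variables, using the measure $\zeta_1$ of [2] and the empirical checkerboard copula. Its sign matched the known direction in 63.5% of 74 cause–effect pairs, and they also used it to draw directed networks. They gave no condition under which the sign must be right. In fact $\zeta_1$ can prefer the wrong direction under additive Gaussian noise, and Chatterjee's $\xi$ [3, 4] can do so under uniform noise (Examples 6.1 and 6.2).

We ask whether some directed measure has an asymmetry that is provably causal when the noise law is unknown. A copula-based measure cannot see increasing transformations, so the natural setting is the post-nonlinear model

$$T(Y)=f(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X. \tag{1}$$

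Some pairs, such as bivariate Gaussian ones, satisfy (1) in both directions, and no method can orient them. Zhang and Hyvärinen [5] showed under smoothness assumptions that such pairs are confined to a few special families.

Existing guarantees are of a different kind. The consistency results of [6, 7] take $T$ to be the identity and require a regression fit. The rank-based method of [8] fits a mechanism with finitely many parameters, and the estimators of $T$ in [9] require a differentiable mechanism. The results of [10, 11] compare two directed scores, but for small noise. Here we need no regularity of $f$ or $T$, no restriction on the noise level and no knowledge of the noise law.

*The copula-based measure* $\delta$

Let $F_u$ be the conditional distribution function of the rank of $Y$, given that the rank of $X$ is $u$. Two such functions are compared through the curve $\varphi_{u,u'}=F_{u'}\circ F_u^{-}$, where $F_u^-$ is the quantile function. For a weight function $J$ on $[0,1]$, put

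$$\alpha_J(\varphi)=\int_0^1\sqrt{\frac{J(\varphi(x))}{J(x)}}\,dx,\qquad
\delta(X,Y)=1-\inf_J\int_0^1\!\!\int_0^1\Big(\frac{\alpha_J(\varphi_{u,u'})+\alpha_J(\varphi_{u',u})}{2}\Big)^2du\,du'.$$

As in [1], $\delta(X,Y)$ is the dependence of $Y$ on $X$, and the asymmetry is $a=\delta(X,Y)-\delta(Y,X)$. The formula contains no conditional density, regression function or transformation, and the minimization is convex in $\log J$. Bounding the slope of $\log J$ by means of a parameter $M\ge0$ gives measures $\delta_M$ that increase to $\delta$.

**Results and Discussion**

*Properties of* $\delta$. The measures $\delta$ and $\delta_M$ take values in $[0,1]$. They vanish exactly under independence and equal one under functional dependence. Each $\delta_M$ equals one only in that case, and is Hölder continuous in the metric $D_1$ used in [1]. Its checkerboard estimator is therefore strongly consistent for every copula (Theorem 3.4).

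*Cause–effect pairs*

Call a noise density *regular* if it is positive on $\mathbf R$ and has a bounded continuous derivative. Gaussian, logistic, Student and Cauchy densities are regular, as are their finite mixtures. The main results, Theorems 4.3 and 4.4, say the following about model (1).

- For every noise density, $a\ge0$.
- For regular noise, $a=0$ if and only if the pair is *piecewise reversible*. If no nontrivial event $\{X\le x\}$ is independent of $Y$, this just means that (1) also holds with $X$ and $Y$ exchanged. Otherwise it means that this happens on each interval between such thresholds.
- For regular noise and pairs that are not piecewise reversible, the estimated asymmetry is almost surely positive for all large samples. The estimator uses only ranks, and its tuning does not depend on the model.

Monotone and linear mechanisms are included. The criterion therefore does not rely on the non-invertibility that makes a parabola visibly asymmetric.

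*Directed networks*

Suppose that the variables form a causal tree whose edges follow (1) with regular noise and are not piecewise reversible. The pairwise values of $\delta$ then determine the tree and all its arrows, and their estimates recover it (Theorem 5.1). The algorithm is the spanning tree method of Chow and Liu [12]. Related methods use $\xi$ and conditional dependence, which leave the root of such a tree undetermined [13], or regression fits in additive models [14].

*Heteroscedastic noise*

Replacing the arithmetic mean in $\delta_M$ by the geometric mean gives a criterion for the model $T(Y)=f(X)+\sigma(X)\varepsilon$. We prove its validity for the noise class attached to $\delta_M$, which contains all log-concave densities (Theorem 5.2).

*Limits*

The unrestricted measure $\delta$ equals one for some copulas without functional dependence. Some such concession is unavoidable: no $D_1$-continuous measure that is maximal exactly under functional dependence has the right sign for all noise densities (Example 6.3). The causal conclusions presuppose the model and say nothing about confounded pairs. The statistical results are asymptotic, and we make no claim about small samples.

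---

**Supporting information**

## 1 Mathematical description of $\delta$

Both directed values of $\delta$ lie below one symmetric quantity, built from Hellinger affinities. In model (1) the causal direction attains this bound, with $J$ equal to the density-quantile function [15] of the noise. For regular noise, we show that approaching the bound in the other direction forces a piecewise reverse model.

Several ingredients have precedents. Comparison with a symmetric quantity underlies the entropy scores in [6]. Averages over pairs of conditional distributions appear in [16], and Rockel [17] uses the curves $\varphi_{u,u'}$ to bound $\xi$ by Kendall's $\tau$ for stochastically increasing copulas. The arithmetic–geometric mean step in Lemma 4.1 is that of the transport proof of the Prékopa–Leindler inequality [18].

Section 2 fixes notation and rewrites the model in terms of the copula. Section 3 establishes the properties of the measures, and Section 4 proves the main results. Section 5 treats trees and heteroscedastic noise, and Section 6 gives examples.

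## 2 Notation and preliminaries

All observed variables have continuous distribution functions. The copula $A$ of $(X,Y)$ is the distribution function of $(U,V)=(F_X(X),F_Y(Y))$. We write $A^t$ for its transpose, $\Pi$ for the product copula, and $c$ for the density of $A$ when it exists. Put
$$F_u(v)=F^A_u(v)=\mathbf P(V\le v\mid U=u),\qquad F^-(x)=\inf\{v:F(v)\ge x\},$$
$$D_1(A,B)=\iint|F^A_u(v)-F^B_u(v)|\,du\,dv .$$
Then $\zeta_1(A)=3D_1(A,\Pi)$ and $\xi(A)=6\iint(F_u(v)-v)^2du\,dv$. The copula is *completely dependent*, meaning that $Y$ is a.s. a function of $X$, if and only if $F_u(v)\in\{0,1\}$ a.e.

Let $A_n$ be the empirical copula of an i.i.d. sample of size $n$. Let $\mathscr{CB}_N(A)$ be the copula that spreads the $A$-mass of each cell of the $N\times N$ grid uniformly over that cell. Fix $s\in(0,\frac12)$ and put $N=\lfloor n^s\rfloor$ and $\hat A_n=\mathscr{CB}_N(A_n)$. We use Theorem 3.4, Corollary 4.8 and Theorem 4.9 of [1, Supporting information 1]. They give, almost surely,

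$$\|A_n-A\|_\infty=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big),\qquad D_1(\hat A_n,\mathscr{CB}_N(A))\le2N\|A_n-A\|_\infty,\qquad D_1(\hat A_n,A)\to0. \tag{2}$$

**Definition 2.1.** The pair *follows the model* $X\to Y$ *with noise density* $g$ if (1) holds a.s., where $\varepsilon$ has Lebesgue density $g$, $f$ is Borel, and $T$ is nondecreasing on an interval that a.s. contains $Y$.

A point $t\in[0,1]$ is *neutral* if the event $\{F_X(X)\le t\}$ is independent of $Y$. The neutral points form a closed set containing $0$ and $1$. The components of its complement are the *pieces*. The pair is *piecewise reversible* if, for every piece $O$, its conditional law given $F_X(X)\in O$ follows the model $Y\to X$ with some noise density.

An independent pair has no pieces and is thus piecewise reversible.

**Definition 2.2.** A *weight* is a Borel function $J:[0,1]\to[0,\infty)$ that is positive a.e. and satisfies $J(0)=J(1)=0$. For $M\ge0$, the class $\mathscr J_M$ consists of the weights for which $\log J$ is finite and locally Lipschitz on $(0,1)$, with
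$$-\frac1{1-x}-M\le(\log J)'(x)\le\frac1x+M\quad\text{a.e.}$$

Let $g$ be a density with distribution function $G$. Put $J_g=g\circ G^-$, redefined as zero on a Borel null set containing $0$, $1$ and $G(\{g=0\})$. Then $J_g$ is a weight and $g=J_g\circ G$ a.e.

Let $\mathscr G_M$ be the class of densities satisfying $g=J\circ G$ a.e. for some $J\in\mathscr J_M$. For these we take $J_g=J$. The class $\mathscr G_0$ is the bi-log-concave class of [19]. It contains every log-concave density, since for those $J_g$ is concave.

**Lemma 2.3.** *(a) In the model $X\to Y$ with noise density $g$, the copula has a density, and*
$$c(u,v)=J(F_u(v))\,\theta(v)\quad\text{a.e.} \tag{3}$$
*holds with $J=J_g$ and a positive function $\theta$.*

*(b) Conversely, let (3) hold with a weight $J$ and a positive, locally integrable $\theta$ on $(0,1)$. If $c>0$ a.e., or if $J>0$ on $(0,1)$, then the model $X\to Y$ holds with a noise density satisfying $g=J\circ G$ a.e.*

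*Proof.* (a) Put $z=f\circ F_X^-$ and $W=T(Y)$. Then $W$ has density $P(y)=\int_0^1g(y-z(u))\,du$. We have $F_Y(Y)\le F_W(W)$ and both sides are uniform, so they agree a.s. With $Q=F_W^-$ it follows that $W=Q(V)$ a.s., and
$$F_u(v)=G(Q(v)-z(u)),\qquad c(u,v)=\frac{g(Q(v)-z(u))}{P(Q(v))}. \tag{4}$$
This is (3) with $\theta=1/(P\circ Q)$.

(b) Put $\Gamma(x)=\int_{1/2}^xdt/J(t)$ and $T_0(v)=\int_{1/2}^v\theta$. For a.e. $u$, the density $c(u,\cdot)$ is positive a.e. on the interval $\{0<F_u<1\}$. Substituting $t=F_u(v)$ shows that $\Gamma$ is finite on $(0,1)$ and that, on this interval,
$$\Gamma(F_u(v))=T_0(v)-T_0(F_u^-(\tfrac12)).$$
The variable $F_U(V)$ is uniform and independent of $U$. Hence $\varepsilon=\Gamma(F_U(V))$ is independent of $X$, with quantile function $\Gamma$ and density $J\circ G$. Take $T=T_0\circ F_Y$. ∎

## 3 The measures $\delta$ and $\delta_M$

**Definition 3.1.** With $\varphi_{u,u'}$ and $\alpha_J$ as in the Introduction, put
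$$b_J(u,u')=\tfrac12\big(\alpha_J(\varphi_{u,u'})+\alpha_J(\varphi_{u',u})\big),\qquad L_J(A)=\iint b_J^2\,du\,du'.$$
Then $\delta(X,Y)=\delta(A)=1-\inf L_J(A)$, the infimum being over all weights. Taking it over $\mathscr J_M$ defines $\delta_M$.

Multiplying $J$ by a positive constant changes nothing. Write $m(x)=\min(x,1-x)$. Integrating the bounds in Definition 2.2 gives, for $J\in\mathscr J_M$,
$$\frac{J(y)}{J(x)}\le\frac{e^M}{m(x)}\quad(0<x<1,\ 0\le y\le1),\qquad\text{hence}\quad \alpha_J\le3e^{M/2}. \tag{5}$$

**Lemma 3.2.** *The infimum defining $\delta_M(A)$ is attained, and $\delta_M(A)\uparrow\delta(A)$ as $M\to\infty$.*

*Proof.* Normalize a minimizing sequence by $J(\frac12)=1$. By the Arzelà–Ascoli theorem, a subsequence converges pointwise to a member of $\mathscr J_M$. By (5) and dominated convergence, the limit is a minimizer.

Next let $J$ be any weight with $L_J(A)<\infty$. Obtain $J_k$ by clipping its values on $(0,1)$ to $[1/k,k]$. Since $J_k(y)/J_k(x)\le\max(1,J(y)/J(x))$, dominated convergence gives $L_{J_k}\to L_J$.

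Let $\nu$ be the law of $\varphi_{U,U'}(R)$ for independent uniform $U,U',R$. On $(0,1)$, the function $J_k$ is a limit of Lipschitz functions with values in $[1/k,k]$, almost everywhere for both $\nu$ and Lebesgue measure. After being set to zero at $0$ and $1$, each of these functions lies in some $\mathscr J_M$. Bounded convergence finishes the proof. ∎

**Lemma 3.3.** *Let $J\in\mathscr J_M$ with $\sup J=1$, let $0<\eta\le1$, and put $J^\eta=\min(J,m/\eta)$. Then $J^\eta\in\mathscr J_M$, and for all measurable $\varphi,\tilde\varphi:(0,1)\to[0,1]$,*
$$\alpha_{J^\eta}(\tilde\varphi)\le\alpha_J(\varphi)+e^M\big(4\sqrt\eta+\eta^{-1}\|\varphi-\tilde\varphi\|_1^{1/2}\big).$$

*Proof.* The class $\mathscr J_M$ contains $m$ and is closed under minima. By (5), $e^{-M}m\le J^\eta\le J\le1$. The set $\{m<\eta\}$ therefore contributes at most $4e^{M/2}\sqrt\eta$ to $\alpha_{J^\eta}(\tilde\varphi)$.

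On its complement, $J^\eta(x)=J(x)\ge e^{-M}\eta$. Moreover $|(J^\eta)'|\le J^\eta(1/m+M)\le e^M/\eta$, and $J^\eta$ is continuous on $[0,1]$. Thus
$$\sqrt{J^\eta(\tilde\varphi)}\le\sqrt{J(\varphi)}+\sqrt{e^M|\varphi-\tilde\varphi|/\eta}.$$
Divide by $\sqrt{J(x)}$, integrate, and apply the Cauchy–Schwarz inequality. ∎

**Theorem 3.4.** *For every $M\ge0$ and all copulas $A,B$ the following hold.*

1. *$0\le\delta_M(A)\le\delta(A)\le1$, and each measure vanishes if and only if $A=\Pi$.*
2. *$\delta_M(A)=1$ if and only if $A$ is completely dependent.*
3. *$|\delta_M(A)-\delta_M(B)|\le14e^MD_1(A,B)^{1/6}$. In particular, $\delta_M(\hat A_n)\to\delta_M(A)$ a.s.*

*Proof.* We use the equivalence
$$y\le\varphi_{u,u'}(x)\iff F_{u'}^-(y)\le F_u^-(x). \tag{6}$$
Let $U,U',R,R'$ be independent and uniform. Then $V=F_U^-(R)$ and $V'=F_{U'}^-(R')$ are independent and uniform, so $V\ne V'$ a.s.

1. For $A=\Pi$ all curves are the identity, so $b_J=1$ for every weight.

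For general $A$ take $J(x)=x(1-x)\in\mathscr J_0$. Substitute $x=\sin^2(t/2)$ in both the arguments and the values of $\varphi_{u,u'}$ and $\varphi_{u',u}$. This gives functions $\psi,\chi:(0,\pi)\to[0,\pi]$ with
$$b_J(u,u')=\tfrac14\int_0^\pi(\sin\psi+\sin\chi)\,dt.$$
For a.e. $(u,u')$, (6) and the absence of ties show that $t\le\chi(t')$ is a.e. equivalent to $t'>\psi(t)$. Writing $\sin\chi=\int_0^\chi\cos t\,dt$ and using Fubini's theorem, we get $\int\sin\chi=-\int\psi(t)\cos t\,dt$. Since $\int_0^\pi(\sin t-t\cos t)\,dt=4$,
$$1-b_J(u,u')=\tfrac14\int_0^\pi\big[\sin t+(\psi(t)-t)\cos t-\sin\psi(t)\big]dt.$$
By strict concavity of the sine, this is nonnegative and vanishes only if $\varphi_{u,u'}(x)=x$ a.e. The latter forces $F_u=F_{u'}$. Hence $L_J(A)\le1$, with equality only for $A=\Pi$.

2. A minimizer in $\mathscr J_M$ vanishes exactly at $0$ and $1$. So $\delta_M(A)=1$ if and only if $F_{U'}(V)\in\{0,1\}$ a.s. As $U'$ and $V$ are independent and uniform, this is complete dependence.

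3. Let $d=D_1(A,B)\in(0,1]$. Define $\tilde V,\tilde V'$ like $V,V'$, but from $B$. Then $\mathbf E|V-\tilde V|=d$.

By (6), $\iint\|\varphi^A_{u,u'}-\varphi^B_{u,u'}\|_1$ is the probability that exactly one of $V'\le V$ and $\tilde V'\le\tilde V$ holds. On that event,
$$|V-V'|\le2\max(|V-\tilde V|,|V'-\tilde V'|).$$
Since $V'$ is uniform and independent of $(V,\tilde V)$, and likewise with the primes exchanged, the probability is at most $8d$.

Apply Lemma 3.3 with $\eta=d^{1/3}$ and take $L^2$ norms in $(u,u')$. This gives
$$L_{J^\eta}(B)^{1/2}\le L_J(A)^{1/2}+7e^Md^{1/6}.$$
By symmetry, $\sqrt{1-\delta_M(A)}$ and $\sqrt{1-\delta_M(B)}$ differ by at most $7e^Md^{1/6}$. Both are at most one, which proves the bound. Consistency follows from (2). ∎

## 4 The causal direction

For a copula with density $c$, define
$$\beta(u,u')=\int_0^1\sqrt{c(u,v)c(u',v)}\,dv,\qquad H(A)=1-\iint\beta^2\,du\,du'.$$
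Expanding the square gives
$$1-H(A)=\int_{[0,1]^4}\sqrt{c(u,v)\,c(u',v)\,c(u,v')\,c(u',v')}\,. \tag{7}$$
Therefore $H(A^t)=H(A)$.

**Lemma 4.1.** *Let $A$ have a density. For every weight $J$ we have $b_J\ge\beta$ a.e., so $\delta(A)\le H(A)$. Moreover, $b_J=\beta$ a.e. if and only if*
$$c(u,v)J(F_{u'}(v))=c(u',v)J(F_u(v))\quad\text{for a.e. }(u,u',v). \tag{8}$$
*In particular, this is the case if (3) holds.*

*Proof.* Write $p=c(u,\cdot)$ and $q=c(u',\cdot)$. The substitution $x=F_u(v)$ gives
$$\alpha_J(\varphi_{u,u'})=\int_{\{p>0\}}\sqrt{J(F_{u'})/J(F_u)}\;p\,dv,$$
where $J(F_u)>0$ a.e. on $\{p>0\}$. The same holds with the roles exchanged. On $\{pq>0\}$ the mean of the two integrands is
$$\sqrt{pq}\,\cosh(\tau/2),\qquad\text{where}\quad\tau=\log\frac{p\,J(F_{u'})}{q\,J(F_u)}. \tag{9}$$
This is at least $\sqrt{pq}$, with equality exactly when $\tau=0$. Where only one density is positive, the integrand is nonnegative and vanishes exactly when (8) holds. ∎

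The set of all weights is not compact, so the infimum in $\delta$ need not be attained. The next lemma handles minimizing sequences directly.

**Lemma 4.2.** *Let the model $X\to Y$ hold with regular noise, and let $B=A^t$. Suppose there are weights $J_n$ such that, for the copula $B$, $b_{J_n}\to\beta$ in measure. Then the pair is piecewise reversible.*

*Proof.* In this proof $c$ and $F_u$ refer to $B$. Thus $u$ is the rank of $Y$ and $v$ is the rank of $X$. By (4),
$$c(u,v)=\frac{g(Q(u)-z(v))}{P(Q(u))},\qquad F_u(v)=\int_0^vc(u,t)\,dt. \tag{10}$$

*Step 1: the conditional distributions.* A regular density is bounded, $P$ is positive and $C^1$, and $Q$ is $C^1$. Hence $c$ is positive and continuous in $u$. Each $F_u$ is a Lipschitz homeomorphism of $[0,1]$ that preserves null sets in both directions. The derivative $\partial_uF_u(v)$ is continuous on $(0,1)\times[0,1]$. None of this requires regularity of $z$.

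A point $v$ is neutral exactly when $F_u(v)=v$ for all $u$. So every $F_u$ maps every piece onto itself.

Fix a piece $O$ and $v_0\in O$. Then $u\mapsto F_u(v_0)$ has a nonzero derivative at some $u_0$. There are therefore open intervals $I\ni v_0$, $I'\ni u_0$ and $E\ni F_{u_0}(v_0)$, with $I,E\subset O$, and a constant $C$ with this property:

(∗) For each $v\in I$, the map $u\mapsto F_u(v)$ is a diffeomorphism of $I'$ onto an interval containing $E$, with derivative at most $C$ in absolute value.

*Step 2: convergence of the weights on $O$.* Put $j_n=\log J_n$. By (9) and the positivity of $c$, the functions $\tau$ belonging to $J_n$ tend to zero in measure on $(0,1)^3$. Pass to an a.e. convergent subsequence. By Fubini's theorem there is $u_*$ such that, with $k_n=j_n\circ F_{u_*}$,
$$j_n(F_u(v))-k_n(v)\to\log\frac{c(u,v)}{c(u_*,v)}\quad\text{for a.e. }(u,v). \tag{11}$$

By (∗), for a.e. $v\in I$ the sequence $j_n(x)-k_n(v)$ has a finite limit for a.e. $x\in E$. For two such points $v,v'$ we can use the same $x$, so $k_n(v)-k_n(v')$ converges. The intervals $I$ cover the connected set $O$. Chaining overlapping intervals shows that $k_n(v)-k_n(v')$ converges for a.e. $(v,v')\in O^2$.

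After multiplying each $J_n$ by a constant, $k_n$ thus converges a.e. on $O$. Then $j_n$ also converges a.e. on $O$, to a finite Borel function $j$. With $J=e^j$, (11) gives (3) on $(0,1)\times O$, where $\theta(v)=c(u_*,v)/J(F_{u_*}(v))$.

*Step 3: the reverse model.* Integrate (3) over $u$. By (∗), for a.e. $v\in I$,
$$\frac1{\theta(v)}=\int_0^1J(F_u(v))\,du\ge\frac1C\int_EJ(x)\,dx>0.$$
So $\theta$ is locally essentially bounded on $O$.

Let $\ell$ be the increasing affine map of $(0,1)$ onto $O$. The event $F_X(X)\in O$ is independent of $Y$. Given this event, the copula of $(Y,X)$ therefore has density $c(u,\ell(t))$ and conditional distribution functions $\ell^{-1}\circ F_u\circ\ell$. It satisfies (3) with $J\circ\ell$ and $\theta\circ\ell$, and Lemma 2.3(b) applies. ∎

We can now prove the main result.

**Theorem 4.3.** *Let the model $X\to Y$ hold with noise density $g$.*

*(a) $\delta(X,Y)=H(A)\ge\delta(Y,X)$.*

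*(b) If $g$ is regular, then $\delta(X,Y)=\delta(Y,X)$ if and only if the pair is piecewise reversible.*

*(c) If $g\in\mathscr G_M$, then $\delta_M(X,Y)=H(A)\ge\delta_M(Y,X)$. Suppose also that no event $\{X\le x\}$ with probability in $(0,1)$ is determined by $Y$, which is automatic if $g$ has unbounded support. Then equality holds if and only if the model $Y\to X$ holds with a noise density in $\mathscr G_M$.*

*Proof.* (a) By Lemmas 2.3(a) and 4.1, $L_{J_g}(A)=1-H(A)$, so $\delta(A)=H(A)$. Also $\delta(A^t)\le H(A^t)=H(A)$.

From now on $c$ and $F_u$ refer to $B=A^t$.

(b) If $\delta(B)=H(B)$, there are weights with $\iint(b_{J_n}^2-\beta^2)\to0$. Since $b_{J_n}\ge\beta$, Lemma 4.2 applies.

Conversely, let the pair be piecewise reversible. Lemma 2.3(a) and the rescaling in Step 3 give (3) on $(0,1)\times O$ for every piece $O$, with $J$ and $\theta$ defined on $O$. On the neutral set we have $F_u(v)=v$, and hence $c(u,v)=1$ a.e. Put $J=\theta=1$ at the neutral points of $(0,1)$. Then (3) holds a.e. on the whole square, so $\delta(B)=H(B)$.

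(c) The first claim follows as in (a), because $J_g\in\mathscr J_M$. If the reverse model holds, applying this claim in both directions gives equality.

Suppose that equality holds. By Lemmas 3.2 and 4.1, some $J\in\mathscr J_M$ satisfies (8) for $B$. Integrating over $u'$ gives
$$c(u,v)\,w(v)=J(F_u(v)),\qquad\text{where}\quad w(v)=\int_0^1J(F_{u'}(v))\,du'.$$
If $w(v)=0$, then $F_u(v)\in\{0,1\}$ for a.e. $u$, so $Y$ determines the event $\{F_X(X)\le v\}$. Hence $w>0$ on $(0,1)$. The function $w$ is bounded, and it is lower semicontinuous by Fatou's lemma. Thus $\theta=1/w$ is positive and locally bounded, and Lemma 2.3(b) gives the reverse model.

Finally, a density in $\mathscr G_M$ with unbounded support is positive a.e. on a half-line. No two of its translates are mutually singular, so $Y$ determines no nontrivial event concerning $X$. ∎

For estimation without a noise class, fix any sequence $M_n\to\infty$ with $M_n=o(\log n)$. Put
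$$\hat\delta_n(X,Y)=\delta_{M_n}(\hat A_n),\qquad\hat\delta_n(Y,X)=\delta_{M_n}(\hat A_n^t).$$

**Theorem 4.4.** *(a) If $A$ has a density, then almost surely*
$$\delta(A)\le\liminf\hat\delta_n(X,Y)\le\limsup\hat\delta_n(X,Y)\le H(A).$$

*(b) If the model $X\to Y$ holds with regular noise and the pair is not piecewise reversible, then almost surely*
$$\limsup\hat\delta_n(Y,X)<H(A)=\lim\hat\delta_n(X,Y).$$

*Proof.* Fix $0<\kappa<\min(s,\frac12-s)$ and a sample path on which (2) holds for the pair and for its transpose.

(a) For fixed $M$ and large $n$ we have $\delta_{M_n}(\hat A_n)\ge\delta_M(\hat A_n)$. Theorem 3.4 and Lemma 3.2 give the lower bound.

By (2), Theorem 3.4 and Lemma 4.1,
$$\delta_{M_n}(\hat A_n)\le H(\mathscr{CB}_N(A))+O(e^{M_n}n^{-\kappa/6}).$$
The error tends to zero. The density of $\mathscr{CB}_N(A)$ tends to $c$ in $L^1$, so its square root converges in $L^2$. The right side of (7) is the inner product of $\sqrt{c(u,v)c(u',v')}$ and $\sqrt{c(u,v')c(u',v)}$. Hence $H(\mathscr{CB}_N(A))\to H(A)$.

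(b) The equality follows from (a) and Theorem 4.3(a). For the inequality, let $F_u$ and $\hat F_u$ belong to $B=A^t$ and $\hat A_n^t$, respectively.

Fix an irrational $u\in(0,1)$, and let $S$ be the grid interval containing it. At each grid point $v$, the value $\hat F_u(v)$ is within $2N\|A_n-A\|_\infty$ of $N\int_SF_{u'}(v)\,du'$. By Step 1 of Lemma 4.2, this average is $F_u(v)+O(1/N)$, uniformly in $v$. Since $F_u$ is Lipschitz and $\hat F_u$ is linear between grid points,
$$\|\hat F_u-F_u\|_\infty=O(n^{-\kappa}),$$
with a constant depending on $u$.

For the corresponding curves,
$$\|\hat\varphi_{u,u'}-\varphi_{u,u'}\|_1\le\|\hat F_{u'}-F_{u'}\|_\infty+\|\hat F_u-F_u\|_\infty.$$
To see this, change one distribution function at a time. The first term is immediate. For the second, use (6) and integrate over $x$ first. So the left side is $O(n^{-\kappa})$ for a.e. $(u,u')$.

Suppose the claim fails. By (a), $\hat\delta_n(Y,X)\to H(B)$ along a subsequence. Let $J_n\in\mathscr J_{M_n}$ be minimizers for $\hat A_n^t$ with $\sup J_n=1$, and let $\hat b_n$ be the function $b_{J_n}$ of that copula. Then $\iint\hat b_n^2\to\iint\beta^2$.

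Put $\tilde J_n=J_n^{\eta_n}$ with $\eta_n=n^{-\kappa/3}$. Lemmas 4.1 and 3.3 give, for the copula $B$ and a.e. $(u,u')$,
$$\beta\le b_{\tilde J_n}\le\hat b_n+o(1).$$
Thus $(\beta^2-\hat b_n^2)_+\to0$ a.e. and boundedly. Together with the convergence of the integrals, this yields $\iint|\hat b_n^2-\beta^2|\to0$. Hence $b_{\tilde J_n}\to\beta$ in measure. By Lemma 4.2 the pair is piecewise reversible, a contradiction. ∎

## 5 Causal trees and heteroscedastic noise

Let $X_1,\dots,X_d$ be indexed by the vertices of a rooted tree. For each non-root vertex $j$ with parent $\mathrm{pa}(j)$, assume
$$T_j(X_j)=f_j(X_{\mathrm{pa}(j)})+\varepsilon_j$$
as in Definition 2.1. The root variable and the noises are mutually independent. The noise laws may differ between vertices.

**Theorem 5.1.** *Suppose that all noise densities are regular and that no parent–child pair is piecewise reversible. Then the tree is the unique maximum spanning tree for the edge scores $\max\{\delta(X_i,X_j),\delta(X_j,X_i)\}$. Each of its edges points in the direction of positive asymmetry. Almost surely, both statements hold with $\hat\delta_n$ in place of $\delta$ for all large $n$.*

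*Proof.* Consider a Markov chain $U_1,U_2,U_3$ of uniform variables whose consecutive pairs have positive densities $c$ and $k$. The pair $(U_1,U_3)$ has the positive density $\tilde c(u,t)=\int c(u,v)k(v,t)\,dv$. By the Cauchy–Schwarz inequality,
$$\sqrt{\tilde c(u,t)\tilde c(u',t)}\ge\int\sqrt{c(u,v)c(u',v)}\,k(v,t)\,dv,$$
with equality only if $c(u,\cdot)=c(u',\cdot)$ a.e. Integrating over $t$ shows that $H(U_1,U_3)\le H(U_1,U_2)$, strictly unless $U_1$ and $U_2$ are independent.

Write $H_{ij}$ for the value of $H$ on $(X_i,X_j)$. The variables along a path in the tree form a Markov chain. Adjacent variables have a positive copula density, and they are dependent because they are not piecewise reversible.

Let $i,j$ be non-adjacent, and let $e$ be an edge on the path joining them. Extend $e$ to the whole path one vertex at a time, using the symmetry of $H$ to extend at either end. The first step strictly decreases $H$, and no step increases it. So $H_{ij}<H_e$.

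By Lemma 4.1 and Theorem 4.3, the score of $\{i,j\}$ is at most $H_{ij}$, while that of $e$ equals $H_e$. Every non-edge therefore scores strictly less than all tree edges on the cycle it closes. This makes the tree the unique maximum spanning tree.

The orientations follow from Theorem 4.3(b). By Theorem 4.4, these finitely many strict inequalities eventually hold for the estimates. ∎

For heteroscedastic noise, define
$$\delta_M^*(A)=1-\inf_{J\in\mathscr J_M}\iint\alpha_J(\varphi_{u,u'})\,\alpha_J(\varphi_{u',u})\,du\,du'.$$

**Theorem 5.2.** *The measure $\delta_M^*$ takes values in $[0,1]$, vanishes exactly at $\Pi$, and is $D_1$-continuous.*

*Suppose that $T(Y)=f(X)+\sigma(X)\varepsilon$, where $T,f,\varepsilon$ are as in Definition 2.1, $\sigma$ is positive and Borel, and the noise density $g$ lies in $\mathscr G_M$. Then $\delta_M^*(X,Y)\ge\delta_M^*(Y,X)$. If $g>0$ on $\mathbf R$, equality holds if and only if a model of the same kind, with noise density in $\mathscr G_M$, holds from $Y$ to $X$.*

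*Proof.* The arithmetic–geometric mean inequality gives $\delta_M\le\delta_M^*\le1$, and $\delta_M^*(\Pi)=0$. Both factors in the integrand are bounded by (5). So the proofs of attainment in Lemma 3.2 and of continuity in Theorem 3.4 apply factor by factor.

Using Cauchy–Schwarz in the proof of Lemma 4.1 gives
$$\alpha_J(\varphi_{u,u'})\,\alpha_J(\varphi_{u',u})\ge\beta(u,u')^2, \tag{12}$$
so $\delta_M^*\le H$ for copulas with a density.

In the model, the calculation leading to (4) gives
$$c(u,v)=J(F_u(v))\,\theta(v)/r(u), \tag{13}$$
with $J=J_g$ and $r=\sigma\circ F_X^-$. Then $\alpha_J(\varphi_{u,u'})=\sqrt{r(u')/r(u)}\,\beta(u,u')$, so (12) is an equality. This proves $\delta_M^*(A)=H(A)\ge\delta_M^*(A^t)$, with equality if the reverse model holds.

Now let $g>0$, so that the copula density is positive, and suppose that equality holds. For some $J\in\mathscr J_M$, (12) is then an equality a.e. for the copula $A^t$. By the equality case of Cauchy–Schwarz, the functions $c(u,\cdot)/J(F_u(\cdot))$ of that copula are proportional for a.e. pair of values of $u$.

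Hence (13) holds for $A^t$, where $\theta$ is one of these functions and is locally integrable. The substitution in Lemma 2.3(b) gives
$$T_0(v)=T_0(F_u^-(\tfrac12))+r(u)\,\Gamma(F_u(v)),$$
which is the reverse model. ∎

## 6 Examples

**Example 6.1.** [Gaussian noise] Let $X$ be uniform on $(0,1)$. Let $f$ equal $0$, $2$ and $1$ on $(0,\frac14)$, $(\frac14,\frac12)$ and $(\frac12,1)$, respectively. Put $Y=f(X)+\sigma Z$, with $Z$ standard normal and independent of $X$.

As $\sigma\to0$, the copula density converges in $L^1$ to one that is constant on each of
$$(0,\tfrac14)^2,\qquad(\tfrac14,\tfrac12)\times(\tfrac34,1),\qquad(\tfrac12,1)\times(\tfrac14,\tfrac34),$$
and zero elsewhere. The uniform distribution function $F$ on $[p,1-q]$ satisfies $\int_0^1|F(v)-v|\,dv=(p^2+q^2)/(2(p+q))$. Therefore
$$\zeta_1(X,Y)\to\tfrac34,\qquad\zeta_1(Y,X)\to\tfrac{13}{16}.$$
So $\zeta_1$ prefers the wrong direction for small $\sigma$.

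In contrast, $\delta(X,Y)>\delta(Y,X)$ for every $\sigma>0$. Otherwise the proof of Theorem 4.3(b) gives (3) for the density (10). Apply (∗) at the non-neutral point $v_0=\frac14$. Since $c$ is continuous in $u$, $J$ agrees a.e. on $E$ with a positive continuous function. For a.e. $u,u'$ near $u_0$, the ratio $c(u,v)/c(u',v)$ then agrees a.e. with a continuous function of $v$ near $\frac14$. But this ratio is proportional to $\exp\{(Q(u)-Q(u'))f(v)/\sigma^2\}$, which jumps there.

**Example 6.2.** [Uniform noise] Let $X$ and $\varepsilon$ be independent and uniform on $(0,1)$. Put $Y=h\,\mathbf 1_{\{X>1/2\}}+\varepsilon$ with $0<h<\frac13$.

Here $|F_u(v)-v|\le h/2$, so $\xi(X,Y)\le\frac32h^2$. With probability $h$ the value of $Y$ reveals which half contains $X$, and otherwise it reveals nothing. Hence $\xi(Y,X)=h/2>\xi(X,Y)$.

**Example 6.3.** [No continuous measure works for all noise densities] Let $\mu$ be any $D_1$-continuous map from copulas to $[0,1]$ that equals one exactly at the completely dependent ones. Put $Y=X+S+\sigma Z$, where $X$ is uniform on $(0,1)$, $S$ is a fair $\{0,1\}$-valued variable, $Z$ is standard normal, and the three are independent. The noise $S+\sigma Z$ has a regular density.

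Let $\sigma\to0$. The law of $V$ given $U=u$ converges weakly to the uniform law on $\{u/2,(u+1)/2\}$. For a.e. $v$, the law of $U$ given $V=v$ converges to the point mass at $2v\bmod1$. Thus the copula and its transpose both converge in $D_1$, and only the limit of the transpose is completely dependent. It follows that $\mu(Y,X)>\mu(X,Y)$ for small $\sigma$.

**References**

1. R. R. Junker, F. Griessenberger, W. Trutschnig, A copula-based measure for quantifying asymmetry in dependence and associations. arXiv preprint (February 2019).
2. W. Trutschnig, On a strong metric on the space of copulas and its induced dependence measure. *J. Math. Anal. Appl.* 384 (2011).
3. H. Dette, K. F. Siburg, P. A. Stoimenov, A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40 (2013).
4. S. Chatterjee, A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116 (2021).
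5. K. Zhang, A. Hyvärinen, On the identifiability of the post-nonlinear causal model. *Proc. UAI* (2009).
6. S. Kpotufe, E. Sgouritsa, D. Janzing, B. Schölkopf, Consistency of causal inference under the additive noise model. arXiv:1312.5770.
7. J. M. Mooij, J. Peters, D. Janzing, J. Zscheischler, B. Schölkopf, Distinguishing cause from effect using observational data: methods and benchmarks. arXiv:1412.3773.
8. G. Keropyan, D. Strieder, M. Drton, Rank-based causal discovery for post-nonlinear models. *Proc. AISTATS* (2023).
9. P.-A. Chiappori, I. Komunjer, D. Kristensen, Nonparametric identification and estimation of transformation models. *J. Econometrics* 188 (2015).
10. P. Blöbaum, D. Janzing, T. Washio, S. Shimizu, B. Schölkopf, Analysis of cause-effect inference by comparing regression errors. arXiv:1802.06698.
11. P. Daniušis, Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892.
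12. C. K. Chow, C. N. Liu, Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14 (1968).
13. S. Chatterjee, M. Vidyasagar, Estimating large causal polytrees from small samples. arXiv:2209.07028.
14. M. E. Jakobsen, R. D. Shah, P. Bühlmann, J. Peters, Structure learning for directed trees. arXiv:2108.08871.
15. E. Parzen, Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74 (1979).
16. J. Ansari, P. B. Langthaler, S. Fuchs, W. Trutschnig, Quantifying and estimating dependence via sensitivity of conditional distributions. arXiv preprint (2023).
17. M. Rockel, Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence. arXiv:2606.22074.
18. R. J. Gardner, The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.* 39 (2002).
19. L. Dümbgen, P. Kolesnyk, R. A. Wilke, Bi-log-concave distribution functions. *J. Statist. Plann. Inference* 184 (2017).
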